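\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rms}[1]{\big\|#1\big\|_{\mathbb{P}}}

\begin{document}

\begin{center}
{\large\bf Optimal Crofton sums for surface area in dimension three and higher}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

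\begin{abstract}
Surface area estimators based on Crofton's formula are evaluated by counting
intersections with $N$ random lines. Independent lines add an error of order
$N^{-1/2}$. We determine how far this can be reduced in $\R^d$, $d\ge3$, by
weighted sums of counts whose lines and weights are chosen independently of the
set. The best worst-case root mean square error has order $N^{-d/(2d-2)}$. This
holds for convex bodies in the unit ball, and for subsets of the unit ball that
satisfy the rolling conditions and have a bounded number of linear intersections.
Under the rolling conditions alone, our upper bound has an extra factor
$\sqrt{\log N}$. In $\R^3$ the rate is $N^{-3/4}$, and no function of the counts,
linear or not, achieves a better one.

The optimal lines come from a lattice of matrices in a division algebra, and the
resulting estimator is unbiased. For the estimator of Aaron, Cholaquidis and
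Fraiman, built from an $\eps$-dense sample of a set in the second class, we deduce
that the best error obtainable from such a sum has order $\eps+N^{-d/(2d-2)}$.
\end{abstract}

\section{Introduction}

\subsection{On the number of lines in Crofton's formula}

Crofton's formula expresses the surface area of a set $S\subset\R^d$ as an integral,
over all lines, of the number of intersections with $\partial S$. Aaron,
Cholaquidis and Fraiman \cite{acf} used it to estimate the area from a finite set
$\X\subset S$ at Hausdorff distance at most $\eps$ from $S$. Their estimator based
on the Devroye--Wise set has error $\mathcal O(\sqrt\eps)$ under rolling and
regularity conditions. A truncated version has error $\mathcal O(\eps)$ if, in
addition, lines meet $\partial S$ a bounded number of times. Cohen-Steiner and
Commaret \cite{csc} later obtained the optimal rate $\mathcal O(\eps)$ under weaker
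hypotheses, with a related estimator based on persistent homology.

These rates concern exact integrals. What is computed in \cite{acf} is a Monte Carlo
average over $N$ lines, which are independent given their directions. This step has
an error of order $N^{-1/2}$ at best, so it needs $\eps^{-2}$ lines to preserve the
accuracy $\eps$. We ask how many lines are needed when they are chosen as well as
possible.

Several alternatives to independent lines have been studied. Stereology uses grids
of parallel lines in finitely many directions; see \cite{km} for the error due to
the directions and \cite{jk} for the variance of spatial grids. Low-discrepancy
lines in $\R^3$ were proposed in \cite{li} and \cite{liu}. In the plane, the related
Buffon discrepancy has recently been studied in \cite{stein} and \cite{korsky}, and
its higher dimensional analogue is raised as a question in \cite{stein}.

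The benchmark for such methods comes from discrepancy theory. The space of lines has
dimension $s=2d-2$, and the number of intersections jumps along a hypersurface of
it. For the indicator of a regular domain in dimension $s$, stratified sampling has
error $\mathcal O(N^{-1/2-1/(2s)})$, and this order cannot be improved uniformly over
the balls of $\R^s$ (see \cite{bc}). For lines in $\R^3$ it is $N^{-5/8}$. For
$d\ge3$ we know of no better earlier bound that is uniform over convex bodies or
over the class of \cite{acf}, and of no matching lower bound.

\subsection{Roadmap}

We show that for $d\ge3$ the optimal error of a weighted sum of $N$ counts is
\[
N^{-\frac{d}{2d-2}}=N^{-\frac12-\frac1{2(d-1)}},
\]
both for convex bodies and for sets with the rolling conditions and a bounded number
of linear intersections. All sets lie in the unit ball, and the lines and weights do
not depend on the set. This is the rate of stratified sampling in dimension $d-1$.
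In other words, integrating over all lines costs no more, in order of magnitude,
than integrating over the lines of a single direction.

Section \ref{sec:back} fixes the setting. Section \ref{sec:upper} describes the lines
and states the upper bound. Section \ref{sec:lower} contains two lower bounds. The
first covers weighted sums with arbitrary real weights and is sharp for every
$d\ge3$. The second covers every function of the counts and is sharp for $d=3$.
Section \ref{sec:dw} applies these results to the estimator of \cite{acf}, and
Section \ref{sec:rates} compares the rates and lists what remains open. All proofs
are in the Appendix.

Our construction is a non-commutative version of Frolov's cubature rule
\cite{frolov}, randomized as in Krieg and Novak \cite{kn} and Ullrich \cite{ullrich}.
It relies on lattices of matrices whose determinants stay away from zero. Such
lattices are classical, and are used in space--time coding \cite{orbv}. What we add
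is the link with lines: intersection counts almost satisfy John's differential
equations for line integrals \cite{john}, and the symbols of these equations are
minors of a matrix.

\section{Background}\label{sec:back}

\subsection{Notations}

Throughout, $m=d-1$. The closed ball with centre $x$ and radius $r$ is $\B(x,r)$,
the volume of the unit ball of $\R^d$ is $\omega_d$, and $B(S,\eps)$ is the set of
points within distance $\eps$ of $S$. We write $d_H$ for the Hausdorff distance,
$\sigma$ for the surface measure on $\partial S$, $|\partial S|_{d-1}$ for its total
mass, and $\eta_x$ for the outward unit normal.

The space of real $m\times m$ matrices is $\M$, with Lebesgue measure, scalar product
$\tr(A^\top\Xi)$ and operator norm $\|\cdot\|$. The Fourier transform is
$\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. For a random variable $Y$ we put
$\|Y\|_{\mathbb P}=(\E Y^2)^{1/2}$. We fix $0<\alpha\le1/6$. The letters $c$ and $C$
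denote positive constants that depend at most on $d$ and $\alpha$.

\subsection{Crofton's formula and Crofton sums}

Write a line as $\ell=y+\R\theta$, with $|\theta|=1$ and $y\in\theta^\perp$. Let
$d\theta$ be the uniform probability on directions, let $dy$ be Lebesgue measure on
$\theta^\perp$, and put
\[
d\lambda=\beta(d)^{-1}\,dy\,d\theta,\qquad \beta(d)=\int|\theta_1|\,d\theta .
\]
With $n_{\partial S}(\ell)=\#(\ell\cap\partial S)$, Crofton's formula
\cite[3.2.26]{fed} for a rectifiable boundary reads
\begin{equation}\label{crofton}
|\partial S|_{d-1}=\int n_{\partial S}\,d\lambda .
\end{equation}

\begin{definition}
A \emph{design of size $N$} is a random family of at most $N$ lines $\ell_i$ with
real weights $w_i$, whose joint law does not depend on $S$ or on the sample. Its
\emph{Crofton sum} is $Q(f)=\sum_iw_if(\ell_i)$.
\end{definition}

The lines may depend on one another in any way, and they may be deterministic. The
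Monte Carlo scheme of \cite{acf}, spatial grids and low-discrepancy lines are all
designs.

\subsection{Restrictions on the shape}

\begin{definition}
The class $\mathcal R_\alpha$ consists of the non-empty compact sets
$S\subset\B(0,1)$ that satisfy the inside and outside $\alpha$-rolling conditions.
This means that every $x\in\partial S$ has a unit vector $\eta_x$ such that
$\B(x-\alpha\eta_x,\alpha)\subset S$ and the interior of $\B(x+\alpha\eta_x,\alpha)$
does not meet $S$.
\end{definition}

For such a set, $\partial S$ is a $\mathcal C^1$ hypersurface and $\eta$ is
$(1/\alpha)$-Lipschitz \cite[Theorem 1]{walther}. For $x,y\in\partial S$ and $r>0$,
\begin{equation}\label{roll}
|\langle\eta_x,y-x\rangle|\le\frac{|x-y|^2}{2\alpha},\qquad \sigma(\B(x,r))\le Cr^m .
\end{equation}
The first inequality says that $y$ is interior to neither of the two balls at $x$.
It implies that $\partial S\cap\B(x,\alpha/4)$ is a graph with Lipschitz constant at
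most $1$ over a subset of the tangent plane, which gives the second.

\begin{definition}
Let $N_S\in[2,\infty]$ be the essential supremum of $n_{\partial S}$ with respect to
$\lambda$. As in \cite{acf}, $\partial S$ has a \emph{bounded number of linear
intersections} if $N_S<\infty$.
\end{definition}

\section{Surface area estimation based on a lattice of matrices}\label{sec:upper}

\subsection{The algorithm}

Let $d\ge3$. The arithmetic ingredient is the following classical fact. We prove it
in the Appendix to make the construction explicit.

\begin{lemma}\label{lem:lattice}
There is a lattice $\Gamma\subset\M$ of rank $m^2$ such that $\det\gamma$ is a
non-zero integer for every non-zero $\gamma\in\Gamma$.
\end{lemma}

For $d=3$ one can take the matrices
\[
\begin{pmatrix}k_1+k_2\sqrt2&k_3+k_4\sqrt2\\ 3(k_3-k_4\sqrt2)&k_1-k_2\sqrt2\end{pmatrix},
\qquad k_1,k_2,k_3,k_4\in\Z .
\]

We cover the space of lines with $d$ charts. For $a,b\in\R^m$ let
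$\ell_d(a,b)=\{(a+tb,t):t\in\R\}$, and let $\ell_j(a,b)$ be its image under the
exchange of coordinates $j$ and $d$. Fix smooth even functions
$\psi_1,\dots,\psi_d\ge0$ on the unit sphere, with sum $1$, such that
$\psi_j(\theta)=0$ when $|\theta_j|\le1/(2\sqrt d)$. In each chart
$dy=(1+|b|^2)^{-1/2}da$ and $d\theta=2(d\omega_d)^{-1}(1+|b|^2)^{-d/2}db$. Hence
\begin{equation}\label{charts}
\int f\,d\lambda=\sum_{j=1}^d\iint f(\ell_j(a,b))\,\chi_j(b)\,da\,db,\qquad
\chi_j(b)=\frac{2\,\psi_j(\theta)}{d\omega_d\,\beta(d)\,(1+|b|^2)^{(d+1)/2}},
\end{equation}
where $\theta$ is the direction of $\ell_j(a,b)$. Each $\chi_j$ is smooth and
supported in the interior of $\D=\{b:|b|\le2\sqrt d\}$. If $b\in\D$ and the line
meets $\B(0,2)$, then $|a|\le5\sqrt d$.

Write $A\in\M$ as $A=(a,b,Z)$, where $a$ and $b$ are the first two columns and $Z$
consists of the other $m-2$. Fix a smooth, compactly supported probability density
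$W(Z)$. For $d=3$ there is no $Z$, and $W=1$. Given $R\ge1$, the design is generated
as follows.

\begin{enumerate}
\item Draw $G$ uniformly from $\mathcal G=\{g\in\M:\|g-I\|\le1/2\}$.
\item Form the lattice dual to $RG\Gamma$,
\[
\Lambda=\{A\in\M:\ \tr(A^\top\Xi)\in2\pi\Z\ \text{ for all }\Xi\in RG\Gamma\},
\]
and let $V$ be the volume of a fundamental cell of $\Lambda$.
\item Draw $U$ uniformly from that cell.
\item For each $A=(a,b,Z)\in\Lambda+U$ with $|a|\le5\sqrt d$, and each $j$, give the
line $\ell_j(a,b)$ the weight $V\chi_j(b)W(Z)$. Discard the lines of weight zero.
\end{enumerate}

The lattice $\Lambda$ is the image of a fixed lattice under
$A\mapsto R^{-1}G^{-\top}A$, so its points are $c/R$ apart. The matrices retained in
step 4 lie in a fixed bounded set. Therefore there are always at most $C_0R^{m^2}$
lines, for some $C_0=C_0(d)\ge3$. For $N\ge C_0$ we choose $R=(N/C_0)^{1/m^2}$ and
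denote the Crofton sum of this design by $Q_N$. It has positive weights, and it
depends on neither $\alpha$ nor $N_S$.

\subsection{Main result on the lattice design}

\begin{theorem}\label{th:upper}
Let $d\ge3$ and $N\ge C_0$. In both of the following cases, $Q_N(n_{\partial S})$ is
an unbiased estimator of $|\partial S|_{d-1}$.
\begin{enumerate}
\item[(a)] If $S\in\mathcal R_\alpha$, then
\[
\rms{Q_N(n_{\partial S})-|\partial S|_{d-1}}\le C\min(N_S,\log N)^{1/2}\,N^{-\frac d{2d-2}} .
\]
\item[(b)] If $S\subset\B(0,1)$ is a convex body, not necessarily smooth, then
\[
\rms{Q_N(n_{\partial S})-|\partial S|_{d-1}}\le C\,N^{-\frac d{2d-2}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:packing}
The design has a geometric interpretation, which the proofs do not use. The lattice
$\Gamma$ that we construct is a ring of matrices with integer traces. Its dual thus
contains $2\pi\Gamma^\top$ with finite index, and its non-zero elements also have
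determinants bounded away from zero. Two distinct matrices retained in step 4
therefore satisfy $|\det(A-A')|\ge cR^{-m}$ and $\|A-A'\|\le C$. The least singular
value of $A-A'$ is then at least $cR^{-m}$, so
\[
|(a+tb)-(a'+tb')|\ge cN^{-1/(d-1)}\qquad\text{for all }t\in\R .
\]
The lines of one chart are as far apart as those of a parallel grid of the same
size, although their directions spread over an open set. This cannot happen in the
plane, where non-parallel lines meet.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The exponent in Theorem \ref{th:upper} cannot be improved, even if $S$ is known to be
a ball and negative weights are allowed.

\begin{theorem}\label{th:linear}
Let $d\ge2$ and $N\ge1$. For any lines $\ell_1,\dots,\ell_N$ and any real numbers
$w_1,\dots,w_N$,
\[
\int_{1/5}^{2/5}\int_{\B(0,3/5)}
\Big(\sum_{i=1}^Nw_i\,n_{\partial\B(x,r)}(\ell_i)-|\partial\B(x,r)|_{d-1}\Big)^2dx\,dr
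\ \ge\ c\,N^{-\frac d{d-1}} .
\]
\end{theorem}

All of these balls belong to $\mathcal R_\alpha$ and have $N_S=2$. Taking
expectations over a random design gives the following.

\begin{corollary}\label{cor:sharp}
Let $d\ge3$. Let $\mathcal F$ be either the class of convex bodies in $\B(0,1)$, or
the class $\{S\in\mathcal R_\alpha:N_S\le N_*\}$ for a fixed $N_*\ge2$. Then, as
$N\to\infty$,
\[
\inf_Q\ \sup_{S\in\mathcal F}\ \rms{Q(n_{\partial S})-|\partial S|_{d-1}}\asymp N^{-\frac d{2d-2}},
\]
where the infimum is over all designs of size $N$.
\end{corollary}

One could also use the counts in a non-linear way, for instance by first
reconstructing the set. The next bound covers all such procedures.

\begin{theorem}\label{th:general}
Let $d\ge2$ and $N\ge1$. Let $\hat I$ be any measurable function of $N$ random lines,
of auxiliary random variables, and of the $N$ counts $n_{\partial S}(\ell_i)$. Assume
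that the joint law of the lines and the auxiliary variables does not depend on $S$.
Then there is a smooth strictly convex $S\in\mathcal R_\alpha$ such that
\[
\E\big|\hat I-|\partial S|_{d-1}\big|\ge c\,N^{-\frac{d+3}{2d+2}} .
\]
\end{theorem}

For $d=3$, the exponents $d/(2d-2)$ and $(d+3)/(2d+2)$ both equal $3/4$.

\begin{corollary}
In $\R^3$, over either class of Corollary \ref{cor:sharp}, the minimax rate among all
the estimators of Theorem \ref{th:general} is $N^{-3/4}$, for both the mean absolute
error and the root mean square error. It is attained by $Q_N$.
\end{corollary}

\section{Consequences for the Devroye--Wise based estimator}\label{sec:dw}

Suppose now that only a finite set $\X\subset S$ is observed. The gluing procedure of
\cite{acf} replaces $n_{\partial S}(\ell)$ by $\hat n_{\eps,\X}(\ell)$. This is twice
the number of connected components of $\ell\cap B(\X,4\eps)$ that meet $B(\X,\eps)$.

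\begin{theorem}\label{th:dw}
Let $d\ge3$, $N\ge C_0$ and $0<\eps\le\alpha/8$.
\begin{enumerate}
\item[(a)] If $S\in\mathcal R_\alpha$, and $\X\subset S$ is finite with
$d_H(\X,S)\le\eps$, then
\[
\rms{Q_N(\hat n_{\eps,\X})-|\partial S|_{d-1}}\le
C\Big(\eps+\min(N_S,\log N)^{1/2}N^{-\frac d{2d-2}}\Big).
\]
\item[(b)] For every design $Q$ of size $N$ there are a ball $S\in\mathcal R_\alpha$
and a finite $\X\subset S$, with $d_H(\X,S)\le\eps$, such that
\[
\rms{Q(\hat n_{\eps,\X})-|\partial S|_{d-1}}\ge c\Big(\eps+N^{-\frac d{2d-2}}\Big).
\]
\end{enumerate}
\end{theorem}

So when $N_S$ is bounded, the number of lines that a Crofton sum needs for an error
$\mathcal O(\eps)$ has exact order $\eps^{-2+2/d}$. In $\R^3$ this is $\eps^{-4/3}$,
in place of $\eps^{-2}$. Part (a) uses neither the $(C,\eps_0)$-regularity assumed in
\cite{acf} nor a truncation of the counts. The linear dependence on $\eps$ is to be
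expected from \cite{csc}; the new part is the dependence on $N$.

\section{Discussion of the rates of convergence}\label{sec:rates}

The table gives the exponent $p$ in the root mean square error $N^{-p}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
& $d=3$ & $d=4$ & $d\ge3$\\ \hline
Independent lines & $1/2$ & $1/2$ & $1/2$\\
Stratification of the space of lines & $5/8$ & $7/12$ & $1/2+1/(4d-4)$\\
Optimal Crofton sum (Corollary \ref{cor:sharp}) & $3/4$ & $2/3$ & $1/2+1/(2d-2)$\\
Bound for any function of the counts (Theorem \ref{th:general}) & $3/4$ & $7/10$ & $1/2+1/(d+1)$
\end{tabular}
\end{center}

Several questions are left open. For $d\ge4$ the last two rows differ, so a
non-linear estimator may beat every Crofton sum. We do not know whether the factor
$\sqrt{\log N}$ is needed when $N_S$ is unbounded. The upper bound does not cover
$d=2$. The lower bounds do not cover lines chosen after looking at the data, or
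estimators that use the positions of the intersection points. Finally, our results
are about rates in a fixed dimension. We have not optimized the constants or tested
the design numerically.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:upper}}

\subsubsection*{Sketch of the proof}

The variance of the lattice rule involves only the frequencies $\Xi$ with
$|\det\Xi|\ge cN^{1/m}$ (Lemma \ref{lem:var}). Expanding the determinant along its
first two columns brings in John's operators
\[
\Box_{ij}=\partial_{a_i}\partial_{b_j}-\partial_{a_j}\partial_{b_i},\qquad 1\le i<j\le m .
\]
These operators have order two, but on intersection counts they cost only as much as
a first derivative (Lemma \ref{lem:john}). We remove the nearly tangential
intersections, which are rare (Lemma \ref{lem:graze}), and apply this observation to
the others.

\subsubsection{Proof of Lemma \ref{lem:lattice}}

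By Dirichlet's theorem there are a prime $p\equiv1\pmod{2m}$ and a prime $q$ that is
a primitive root modulo $p$. Let $K$ be the subfield of degree $m$ of the $p$-th
cyclotomic field, and let $\mathcal O$ be its ring of integers. The field $K$ is
real, its Galois group is cyclic with a generator $\kappa$, and $q\mathcal O$ is a
prime ideal. Only these three properties are used. For $m=2$ they also hold with
$K=\mathbb Q(\sqrt2)$ and $q=3$.

For $x\in K$ put $\Delta(x)=\operatorname{diag}(x,\kappa x,\dots,\kappa^{m-1}x)$. Let
$P$ have entries $P_{i,i+1}=1$ for $i<m$, $P_{m,1}=q$, and zeros elsewhere. Then
$P^m=qI$ and $P\Delta(x)P^{-1}=\Delta(\kappa x)$. Define
\[
\Gamma=\Big\{\gamma=\sum_{j=0}^{m-1}\Delta(x_j)P^j:\ x_0,\dots,x_{m-1}\in\mathcal O\Big\}.
\]
This is a lattice of rank $m^2$, because $\Delta(\mathcal O)$ is a full lattice of
diagonal matrices and the $P^j$ occupy disjoint positions. Applying $\kappa$ to the
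entries of $\gamma$ gives $P\gamma P^{-1}$. Hence $\det\gamma$ is an algebraic
integer fixed by $\kappa$, and so it lies in $\Z$.

Suppose that $\det\gamma=0$. The entries below the diagonal are multiples of $q$, so
$\prod_i\kappa^ix_0\in q\mathcal O$. This ideal is prime and $\kappa$-invariant, so
$x_0\in q\mathcal O$. Since $\Delta(x_0)P^{-1}=\Delta(x_0/q)P^{m-1}$, the matrix
$\gamma P^{-1}$ is again a singular element of $\Gamma$. Repeating the argument gives
$q^{-k}\gamma\in\Gamma$ for all $k$, and therefore $\gamma=0$. \qed

\subsubsection{Some useful lemmas}

\begin{lemma}\label{lem:var}
Let $H\in L^2(\M)$ have compact support, and put $L(H)=V\sum_{A\in\Lambda+U}H(A)$.
Then $\E L(H)=\int H$ and
\[
\Var L(H)\le\frac CN\int_{|\det\Xi|\ge(R/2)^m}|\hat H(\Xi)|^2\,d\Xi .
\]
\end{lemma}

This is the matrix analogue of \cite[Theorem 1]{ullrich}, and the proof follows the
same plan.

\begin{proof}
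Given $G$, $L(H)$ is a $\Lambda$-periodic function of $U$ with Fourier coefficients
$\hat H(\Xi)$, $\Xi\in RG\Gamma$. Its conditional mean is thus $\hat H(0)$, and
Parseval's identity gives
\[
\Var L(H)=\sum_{\gamma\in\Gamma\setminus\{0\}}\E|\hat H(RG\gamma)|^2 .
\]
The map $g\mapsto Rg\gamma$ has Jacobian $R^{m^2}|\det\gamma|^m$, so
\[
\Var L(H)=\frac1{\operatorname{vol}(\mathcal G)R^{m^2}}\int|\hat H(\Xi)|^2J(\Xi/R)\,d\Xi,
\qquad J(X)=\sum_{\gamma\ne0:\ X\gamma^{-1}\in\mathcal G}|\det\gamma|^{-m}.
\]
Put $s=|\det X|^{1/m}$. The singular values of a matrix in $\mathcal G$ lie in
$[1/2,3/2]$, and $|\det\gamma|\ge1$. So for each $\gamma$ in the last sum,
\[
s\ge1/2,\qquad |\det\gamma|\ge(2s/3)^m,\qquad \|\gamma X^{-1}\|\le2 .
\]
In particular $J(X)=0$ if $s<1/2$. For two distinct terms $\gamma$ and $\gamma'$,
\[
\|\gamma X^{-1}-\gamma'X^{-1}\|\ge\big|\det\big((\gamma-\gamma')X^{-1}\big)\big|^{1/m}\ge1/s .
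\]
Comparing volumes of balls in $\M$ shows that there are at most
$(1+4s)^{m^2}\le(6s)^{m^2}$ terms. Hence
$J(X)\le(6s)^{m^2}(2s/3)^{-m^2}=9^{m^2}$. Since $R^{m^2}=N/C_0$, the lemma follows.
\end{proof}

Let $f\in L^2(\lambda)$ vanish on the lines that miss $\B(0,2)$. Then
$Q_N(f)=\sum_jL\big(W\chi_j\,(f\circ\ell_j)\big)$. By \eqref{charts},
Lemma \ref{lem:var} and Plancherel's identity,
\begin{equation}\label{crude}
\E Q_N(f)=\int f\,d\lambda,\qquad \Var Q_N(f)\le\frac CN\int f^2\,d\lambda .
\end{equation}
To improve the second bound it suffices to treat each chart separately. Our classes
of sets are invariant under permutations of coordinates, so we take $j=d$ and drop
this index. Let $\|\cdot\|_*$ be the norm of $L^2(\R^m\times\D,\,da\,db)$. On this
region $da\,db$ and $\lambda$ are comparable. With derivatives in the sense of
distributions, put
\[
[F]^2=\sum_i\|\partial_{a_i}F\|_*^2+\sum_{i<j}\|\Box_{ij}F\|_*^2 .
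\]

\begin{lemma}\label{lem:split}
Let $F=F_0+F_1$, where $F_0$ and $F_1$ are square integrable functions with bounded
support on $\R^m\times\D$. Then
\[
\Var L(W\chi F)\le\frac CN\Big(\|F_0\|_*^2+N^{-2/m}[F_1]^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\det(\partial/\partial A_{kl})$, whose symbol has modulus $|\det\Xi|$.
Let $H_k=W\chi F_k$. In Lemma \ref{lem:var} the integral is over a region where
$|\det\Xi|\ge cN^{1/m}$. By Plancherel's identity,
\[
\Var L(H_0+H_1)\le\frac CN\Big(\|H_0\|_2^2+N^{-2/m}\|\Omega H_1\|_2^2\Big).
\]
Laplace expansion along the first two columns gives
$\Omega=\sum_{i<j}\pm\Omega_{ij}\Box_{ij}$. Here $\Omega_{ij}$ differentiates only in
$Z$, and it is the identity if $m=2$. Thus
$\Omega H_1=\sum_{i<j}\pm(\Omega_{ij}W)\,\Box_{ij}(\chi F_1)$. Finally,
\[
\Box_{ij}(\chi F_1)=\chi\,\Box_{ij}F_1+(\partial_{b_j}\chi)\,\partial_{a_i}F_1
-(\partial_{b_i}\chi)\,\partial_{a_j}F_1,
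\]
so $\|\Omega H_1\|_2\le C[F_1]$.
\end{proof}

Let $S$ be compact, with a $\mathcal C^1$ boundary and a Lipschitz normal. Write
$x=(x',t)\in\R^m\times\R$, and put
\[
v=(b,1),\qquad \pi_b(x)=x'-tb,\qquad u=u(x,b)=\langle\eta_x,v\rangle .
\]
A point $x$ lies on $\ell(a,b)$ exactly when $\pi_b(x)=a$. For a locally bounded
function $k(x,b)$, define a measure $T[k]$ in the variables $(a,b)$ by
\[
\langle T[k],\varphi\rangle=\int_{\R^m}\int_{\partial S}k(x,b)\,\varphi(\pi_b(x),b)\,d\sigma(x)\,db .
\]
The restriction of $\pi_b$ to $\partial S$ has Jacobian $|u|$. So, by the area
formula,
\begin{equation}\label{density}
T[\,|u|k\,]\quad\text{has density}\quad\sum_{x\in\ell(a,b)\cap\partial S}k(x,b).
\end{equation}
In particular, $T[|u|]$ has density $n_{\partial S}(\ell(a,b))$. For $1\le i,j\le d$
let $D_{ij}=\eta_j\partial_{x_i}-\eta_i\partial_{x_j}$, where $\eta_i$ is the $i$-th
coordinate of the normal. This is the derivative along a tangent vector field of
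length at most $1$.

\begin{lemma}\label{lem:john}
For smooth $g,h:\R\to\R$ and $1\le i,j\le m$,
\begin{align}
\Box_{ij}T[g(u)]&=T\big[g''(u)\,\langle D_{ij}\eta,v\rangle\big],\label{john1}\\
\partial_{a_i}T[u\,h(u)]&=T\Big[h'(u)\sum_{k=1}^dv_k\langle D_{ik}\eta,v\rangle\Big].\label{john2}
\end{align}
\end{lemma}

\begin{proof}
We first claim that $\int_{\partial S}D_{ik}f\,d\sigma=0$ for all $i,k\le d$ and
every Lipschitz $f$. For smooth $f$, apply the divergence theorem to the
divergence-free field $(\partial_if)e_k-(\partial_kf)e_i$. A Lipschitz $f$ is a
uniform limit of smooth functions with bounded gradients. Their tangential gradients
converge weakly$^*$ in $L^\infty(\sigma)$, which proves the claim. We may therefore
integrate $D_{ik}$ by parts on $\partial S$.

For a test function $\varphi$, put $\Phi(x,b)=\varphi(x'-tb,b)$. Then
$\partial_{x_i}\Phi=\partial_{a_i}\varphi$ and
$\partial_{b_j}\Phi=\partial_{b_j}\varphi-t\,\partial_{a_j}\varphi$. The terms
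containing $t$ cancel in
\[
(\partial_{x_i}\partial_{b_j}-\partial_{x_j}\partial_{b_i})\Phi=(\Box_{ij}\varphi)(\pi_b(x),b).
\]
Integrate by parts first in $b$, using $\partial_{b_j}u=\eta_j$, and then on
$\partial S$:
\[
\langle T[g(u)],\Box_{ij}\varphi\rangle
=-\iint g'(u)\,D_{ij}\Phi\,d\sigma\,db
=\iint g''(u)\,\langle D_{ij}\eta,v\rangle\,\Phi\,d\sigma\,db .
\]
This is \eqref{john1}. Next, $\langle v,\nabla_x\Phi\rangle=0$, so
$u\,\partial_{x_i}\Phi=\sum_kv_kD_{ik}\Phi$. Therefore
\[
-\langle T[u\,h(u)],\partial_{a_i}\varphi\rangle
=-\iint h(u)\sum_kv_kD_{ik}\Phi\,d\sigma\,db
=\iint h'(u)\sum_kv_k\langle D_{ik}\eta,v\rangle\,\Phi\,d\sigma\,db,
\]
which is \eqref{john2}.
\end{proof}

For a line $\ell$ with unit direction $\theta$, the number of nearly tangential
intersections is
\[
k^S_\tau(\ell)=\#\{x\in\ell\cap\partial S:\ |\langle\eta_x,\theta\rangle|\le\tau\}.
\]

\begin{lemma}\label{lem:graze}
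Let $S\subset\B(0,2)$ be compact and satisfy the inside and outside
$(\alpha/2)$-rolling conditions. For $0<\tau\le1$,
\[
\int k^S_\tau\,d\lambda\le C\tau^2,\qquad
\int(k^S_\tau)^2\,d\lambda\le C\tau^2\min\big(N_S,\log(e/\tau)\big).
\]
\end{lemma}

\begin{proof}
The bounds \eqref{roll} hold for $S$, with other constants. By the area formula,
\[
\int k_\tau^S\,d\lambda=\frac1{\beta(d)}\int_{\partial S}\int
|\langle\eta_x,\theta\rangle|\,\mathbf 1\{|\langle\eta_x,\theta\rangle|\le\tau\}\,d\theta\,d\sigma(x)\le C\tau^2 .
\]
The bound with $N_S$ follows, because $k_\tau^S\le N_S$ almost everywhere.

For the other bound we count pairs of intersections, as in Pohl's formula
\cite{pohl}. Two points $x=(x',t)$ and $y=(y',s)$ of $\partial S$ with $t\ne s$
determine $(a,b)$ through $x'=a+tb$ and $y'=a+sb$. Differentiating gives
\[
da+t\,db=dx'-b\,dt,\qquad da+s\,db=dy'-b\,ds .
\]
The map $(x,y)\mapsto(a,b)$ therefore has Jacobian $|t-s|^{-m}|u(x,b)|\,|u(y,b)|$.
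For $b\in\D$ we have $|t-s|\ge c|x-y|$. If both points are counted by $k^S_\tau$,
then \eqref{roll} shows that $|u(x,b)|$ and $|u(y,b)|$ are at most
$C\min(\tau,|x-y|)$. The area formula, applied in each chart, yields
\[
\int k^S_\tau(k^S_\tau-1)\,d\lambda\le
C\iint\frac{\min(\tau,|x-y|)^2}{|x-y|^m}\,d\sigma(x)\,d\sigma(y).
\]
By \eqref{roll}, the pairs with $2^{-k-1}<|x-y|\le2^{-k}$ contribute at most
$C\min(\tau,2^{-k})^2$. The sum over $k\ge-2$ is at most $C\tau^2\log(e/\tau)$.
\end{proof}

\subsubsection{Proof of part (a)}

Lemma \ref{lem:graze} with $\tau=1$ shows that $n_{\partial S}\in L^2(\lambda)$.
Unbiasedness then follows from \eqref{crofton} and \eqref{crude}.

Let $F(a,b)=n_{\partial S}(\ell(a,b))$ and $\tau=N^{-1/(2m)}$. Fix a smooth even
$\vartheta:\R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$.
Define
\[
F_1(a,b)=\sum_{x\in\ell(a,b)\cap\partial S}\vartheta\big(u(x,b)/\tau\big),\qquad F_0=F-F_1 .
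\]
Since $|v|\ge1$, we have $0\le F_0\le k^S_\tau$.

By \eqref{density}, $F_1=T[g(u)]=T[u\,h(u)]$, where $g(u)=|u|\vartheta(u/\tau)$ and
$h(u)=\operatorname{sign}(u)\vartheta(u/\tau)$. Both functions are smooth. Moreover
$g''$ and $h'$ are bounded by $C/\tau$ and vanish unless $\tau/2\le|u|\le\tau$. Hence
\[
|g''(u)|+|h'(u)|\le C\tau^{-2}\,|u|\,\mathbf 1\{|u|\le\tau\}.
\]
Also $|D_{ik}\eta|\le1/\alpha$ almost everywhere. Lemma \ref{lem:john} and
\eqref{density} now give
\[
|\Box_{ij}F_1|+|\partial_{a_i}F_1|\le C\tau^{-2}k^S_\tau
\qquad\text{almost everywhere on }\R^m\times\D .
\]
Since $N^{-2/m}\tau^{-4}=1$, Lemmas \ref{lem:split} and \ref{lem:graze} imply
\[
\Var L(W\chi F)\le\frac CN\int(k^S_\tau)^2\,d\lambda\le C\min(N_S,\log N)\,N^{-1-1/m}.
\]
The same bound holds in every chart, and $1+1/m=d/(d-1)$. \qed

\subsubsection{Proof of part (b)}

Unbiasedness follows from \eqref{crofton} and \eqref{crude}. Every convex body in
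$\B(0,1)$ is a Hausdorff limit of smooth convex bodies in $\B(0,1)$ with positive
curvature (see \cite{schneider}). Their counts converge in $L^2(\lambda)$ by
dominated convergence. In view of \eqref{crude}, it is enough to prove a uniform
variance bound for these smooth bodies. So we assume that the second fundamental
form $\II$ is positive definite.

For fixed $b$, we have $F(\cdot,b)=2\cdot\mathbf 1_{S_b}$ almost everywhere, where
$S_b=\pi_b(S)$ is convex. For $b\in\D$ it lies in a fixed ball. Let
$\delta=N^{-1/m}$ and $\phi_\delta=\delta^{-m}\phi(\cdot/\delta)$, where $\phi$ is a
smooth probability density supported in the unit ball of $\R^m$. Put
$F_1=\phi_\delta*F$, with the convolution taken in $a$, and $F_0=F-F_1$. Both $F_0$
and $\nabla_aF_1$ vanish outside the $\delta$-neighbourhood of $\partial S_b$, which
has volume at most $C\delta$. Hence
\begin{equation}\label{conv1}
\|F_0\|_*^2\le C\delta,\qquad \|\partial_{a_i}F_1\|_*^2\le C/\delta .
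\end{equation}

It remains to bound $\Box_{ij}F_1$. Apply Lemma \ref{lem:john} with
$g_s(u)=(u^2+s^2)^{1/2}$ and $h_s=g_s'$, and let $s\to0$. Both $g_s(u)$ and
$u\,h_s(u)$ tend uniformly to $|u|$, and $g_s''/2$ is an approximate identity. Since
$\II$ is definite, $0$ is a regular value of $u(\cdot,b)$. So $g_s''(u)\sigma$
converges weakly to $2\rho_b$, with masses bounded locally uniformly in $b$, where
$\rho_b$ is a positive measure on $E_b=\{x\in\partial S:u(x,b)=0\}$.

On $E_b$ the vector $v$ is tangent to $\partial S$, and
$\sum_kv_kD_{ik}=-\eta_i\langle v,\nabla\rangle$. Put $t_{ij}=\eta_je_i-\eta_ie_j$ and
$\eta'=(\eta_1,\dots,\eta_m)$, and let $(\pi_b)_\#$ denote the image of a measure. In
the limit we obtain, for almost every $b$,
\begin{equation}\label{conv2}
\Box_{ij}F(\cdot,b)=2(\pi_b)_\#\big[\II(t_{ij},v)\rho_b\big],\qquad
\nabla_aF(\cdot,b)=-2(\pi_b)_\#\big[\eta'\,\II(v,v)\rho_b\big].
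\end{equation}

By strict convexity, $\pi_b$ is injective on $E_b$. Taking total variations in the
second identity shows that $(\pi_b)_\#[\,|\eta'|\,\II(v,v)\rho_b]$ is the surface
measure of $\partial S_b$. On $E_b$ we have $|\eta'|\ge1/|v|$. A convex surface in
$\R^m$ has area at most $C\delta^{m-1}$ inside any ball of radius $\delta$. For
$b\in\D$ we conclude that
\[
\phi_\delta*(\pi_b)_\#\big[\II(v,v)\rho_b\big]\le C/\delta .
\]
Positivity of $\II$ gives $\II(t_{ij},v)^2\le\II(v,v)\tr\II$. The first identity in
\eqref{conv2} and the Cauchy--Schwarz inequality then yield
\[
|\Box_{ij}F_1|^2\le\frac C\delta\,\phi_\delta*(\pi_b)_\#\big[(\tr\II)\rho_b\big],
\qquad\text{so}\qquad
\|\Box_{ij}F_1\|_*^2\le\frac C\delta\int_\D\int\tr\II\,d\rho_b\,db .
\]

For every $x$ and every $\tau>0$, the set $\{b\in\D:|u(x,b)|\le\tau\}$ has volume at
most $C\tau$. Indeed, it lies in a slab of width $C\tau$ if $|\eta'|\ge1/(8\sqrt d)$,
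and otherwise $|u|\ge1/2$ on $\D$. The function $g_s''$ decreases in $|u|$ and has
integral $2$, so $\int_\D g_s''(u)\,db\le C$. The last double integral is therefore at
most $C\int_{\partial S}\tr\II\,d\sigma$. This is a constant multiple of the intrinsic
volume $V_{d-2}(S)$, which is monotone under inclusion \cite{schneider} and hence
bounded.

Together with \eqref{conv1}, this gives $[F_1]^2\le C/\delta$. Lemma \ref{lem:split}
bounds the variance in each chart by $C\delta/N=CN^{-d/(d-1)}$. \qed

\subsection{Proofs of the lower bounds}

\subsubsection{Proof of Theorem \ref{th:linear}}

We combine Bakhvalov's idea of a function that vanishes at the nodes \cite{bakh} with
averaging over radii, as in the discrepancy theory of balls \cite{bc}. We build a
function $f$ that vanishes on all the lines, and write its line integrals as a
superposition of counts for balls. The weights are arbitrary, so this representation
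has to be exact and may use only centres in a bounded set. After a dilation by $5$,
the balls have $|x|\le3$ and $1\le r\le2$.

\medskip\noindent\emph{Step 1: a function that vanishes on the lines.}
Divide a fixed cube in $\B(0,1)$ into $k^d$ equal cubes, where
$k=\lceil(2dN)^{1/m}\rceil$, and put $\delta=1/k$. A line meets the interiors of at
most $dk$ of them. Since $Ndk\le k^d/2$, at least half of the open cubes meet no
line. Place a rescaled copy of a fixed smooth non-negative bump in each of these,
keeping its height, and let $f$ be the sum. Then $f$ vanishes on every $\ell_i$, and
its derivatives of order $j\le d$ are bounded by $C\delta^{-j}$. Hence
\begin{equation}\label{fool}
\int f\ge c,\qquad \int(1+\delta|\xi|)^{2d}|\hat f(\xi)|^2\,d\xi\le C .
\end{equation}

\medskip\noindent\emph{Step 2: a Wronskian identity.}
Let $\nu=m/2$. The indicator of the ball of radius $r$ in $\R^m$ has Fourier transform
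$p(r,|\xi|)$, where $p(r,z)=(2\pi r/z)^\nu J_\nu(rz)$. Put $c_\nu=2/\pi$ if $\nu$ is an
integer, and $c_\nu=0$ otherwise. We use three standard facts on Bessel functions
\cite[\S\S10.2, 10.5, 10.8, 10.17]{nist}.
\begin{enumerate}
\item[(i)] $J_\nu(s)Y_\nu'(s)-J_\nu'(s)Y_\nu(s)=2/(\pi s)$.
\item[(ii)] The functions $E(s)=s^\nu\big(Y_\nu(s)-c_\nu J_\nu(s)\log s\big)$ and
$c_\nu s^\nu J_\nu(s)$ are even and entire. For integer $\nu$ this follows from the
power series, and for half-integer $\nu$ from $Y_\nu=\pm J_{-\nu}$.
\item[(iii)] For $|s|\ge1$ and $\operatorname{Re}s\ge0$, the functions
$J_\nu,Y_\nu,J_\nu',Y_\nu'$ are bounded by $C|s|^{-1/2}e^{|\operatorname{Im}s|}$.
\end{enumerate}
Define
\[
q(r,z)=(rz)^\nu\big(Y_\nu(rz)-c_\nu J_\nu(rz)\log(\delta z)\big)
=E(rz)+c_\nu(rz)^\nu J_\nu(rz)\log(r/\delta).
\]
By (ii), $q$ is even and entire in $z$. By (i),
$p\,\partial_rq-q\,\partial_rp=(2\pi)^\nu(2/\pi)r^{m-1}$. Fix a smooth $\phi$ with
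compact support in $(1,2)$ such that $(2\pi)^\nu(2/\pi)\int\phi(r)r^{m-1}dr=1$, and set
\[
M(r,z)=2\phi(r)\,\partial_rq(r,z)+\phi'(r)\,q(r,z).
\]
Integration by parts gives, for all $z>0$,
\begin{equation}\label{bezout}
\int_1^2p(r,z)M(r,z)\,dr=\int_1^2\phi\,(p\,\partial_rq-q\,\partial_rp)\,dr=1 .
\end{equation}
For real $z\ge1$, (iii) gives $|M|\le Cz^{d/2}(1+|\log(\delta z)|)$, because
$\nu+1/2=d/2$. For $0\le z\le1$, the second expression for $q$ gives
$|M|\le C\log(e/\delta)$. In both cases
\begin{equation}\label{mult}
|M(r,z)|\le C\delta^{-d/2}(1+\delta z)^d .
\end{equation}

\medskip\noindent\emph{Step 3: the representation.}
Define the real function $g_r$ on $\R^d$ by $\hat g_r(\xi)=M(r,|\xi|)\hat f(\xi)$. By
\eqref{fool} and \eqref{mult},
\begin{equation}\label{gnorm}
\|g_r\|_2\le C\delta^{-d/2}.
\end{equation}
We claim that $g_r$ is supported in $\B(0,3)$. Since $M$ is even and entire in $z$,
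$M(r,|\xi|)$ extends to an entire function of $\zeta\in\mathbb C^d$ through
$z^2=\sum_j\zeta_j^2$. Here $|z|\le|\zeta|$, and
\[
2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le2|\operatorname{Im}\zeta|^2 .
\]
By (iii), the extension is bounded by a polynomial in $|\zeta|$ times
$e^{2|\operatorname{Im}\zeta|}$. As $f$ is smooth and supported in $\B(0,1)$, we get
$\hat g_r(\zeta)=\mathcal O\big((1+|\zeta|)^{-j}e^{3|\operatorname{Im}\zeta|}\big)$ for
every $j$. By the Paley--Wiener theorem \cite[Theorem 7.3.1]{horm}, $g_r$ is smooth and
supported in $\B(0,3)$.

Next, for every line $\ell$,
\begin{equation}\label{repr}
\int_1^2\int_{\B(0,3)}g_r(x)\,n_{\partial\B(x,r)}(\ell)\,dx\,dr=2\int_\ell f .
\end{equation}
To check this, write $\ell=y+\R\theta$ and fix $\theta$. Both sides are continuous,
compactly supported functions of $y\in\theta^\perp$. For almost every $x$, the count
is twice the indicator that the projection of $x$ onto $\theta^\perp$ is within
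distance $r$ of $y$. So the Fourier transform of the left side at
$\xi\in\theta^\perp$ is $2\int_1^2p(r,|\xi|)\hat g_r(\xi)\,dr$. By \eqref{bezout} this
equals $2\hat f(\xi)$, which is the Fourier transform of the right side.

\medskip\noindent\emph{Step 4: conclusion.}
Let $e(x,r)=|\partial\B(x,r)|_{d-1}-\sum_iw_in_{\partial\B(x,r)}(\ell_i)$. Integrate
\eqref{repr} against $\lambda$ and use \eqref{crofton}. Then subtract the weighted sum
of \eqref{repr} over the lines $\ell_i$, which is zero. This gives
\[
\int_1^2\int_{\B(0,3)}g_r(x)\,e(x,r)\,dx\,dr=\frac2{\beta(d)}\int f\ge c .
\]
By \eqref{gnorm} and the Cauchy--Schwarz inequality,
$\iint e^2\ge c\delta^d\ge cN^{-d/(d-1)}$. \qed

\subsubsection{Proof of Theorem \ref{th:general}}

We perturb a ball on many small caps, as in the lower bounds for volume estimation in
\cite{kt} and \cite{apr}. A random radius prevents the lines from being aimed at the
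caps.

For $0<h<1$, take unit vectors $p_1,\dots,p_J$ at mutual distances at least $3h$, with
$J\ge c_1h^{-m}$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and
to $0$ on $[1,\infty)$. Put $\delta=c_2h^2$. Independently of the lines and the
auxiliary variables, draw $r$ uniformly from $[1/4,1/2]$ and draw independent fair
bits $z_1,\dots,z_J$. Let $S$ be the body with radial function
\[
\varrho(p)=r+\delta\sum_{j=1}^Jz_j\,\phi(|p-p_j|/h),\qquad |p|=1 .
\]
The $\mathcal C^2$ norm of $\varrho-r$ is at most $Cc_2$. Fix $c_2<1/144$ so small
that all principal curvatures lie in $[1,6]$. Then $S$ is strictly convex. By
Blaschke's rolling theorem \cite{schneider}, a ball of radius $1/6$ rolls inside $S$,
so $S\in\mathcal R_\alpha$.

The area element is $\varrho^{d-2}(\varrho^2+|\nabla\varrho|^2)^{1/2}\ge\varrho^m$,
and the caps $\{|p-p_j|<h\}$ are disjoint. Therefore
\begin{equation}\label{areabits}
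|\partial S|_{d-1}=d\omega_dr^m+A(r)\sum_jz_j,\qquad A(r)\ge c\,\delta h^m .
\end{equation}

A line at distance less than $r$ from the origin has count $2$, and a line at
distance more than $r+\delta$ has count $0$. Any other line meets $\B(0,r+\delta)$ in
a segment of length at most $3\sqrt\delta$. The radial projection of this segment has
diameter at most $12\sqrt\delta<h$, so it meets at most one cap. Call $j$
\emph{probed} if its cap is met in this way by one of the $N$ lines. The set of probed
indices depends only on $r$ and the lines. The counts depend only on $r$, the lines
and the probed bits.

Since $r$ has density $4$, the expected number of probed indices is at most
$4\delta N$. Choose $h=c_3N^{-1/(d+1)}$, with $c_3$ so small that $4\delta N\le J/4$.
With probability at least $1/2$, the number $J'$ of unprobed indices is then at least
$J/2$.

Condition on $r$, the lines, the auxiliary variables and the probed bits. This fixes
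$\hat I$. By \eqref{areabits}, the area is a constant plus $A(r)Y$, where $Y$ is
binomial with parameters $J'$ and $1/2$. For every real $t$,
$\E|Y-t|\ge c\sqrt{J'}$. The mean absolute error, averaged over $S$, is thus at least
\[
c\,\delta h^m\sqrt J\ge c\,h^{(d+3)/2}\ge c\,N^{-\frac{d+3}{2d+2}} .
\]
Some $S$ in the family therefore satisfies the stated bound. \qed

\subsection{Proof of Theorem \ref{th:dw}}

\subsubsection{Proof of part (a)}

Put $S'=B(S,\eps)$ and $\tau=(8\eps/\alpha)^{1/2}\le1$. The boundary of $S'$ consists
of the points $x+\eps\eta_x$ with $x\in\partial S$. At such a point,
$\B(x-\alpha\eta_x,\alpha+\eps)$ is an inside ball and
$\B(x+\alpha\eta_x,\alpha-\eps)$ is an outside ball. So Lemma \ref{lem:graze} applies
to both $S$ and $S'$. We also have
\[
S\subset B(\X,\eps)\subset S'\subset B(\X,4\eps)\subset B(S,4\eps).
\]
We claim that, for almost every line,
\begin{equation}\label{glue}
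|\hat n_{\eps,\X}-n_{\partial S}|\le2\big(k_\tau^S+k_\tau^{S'}\big).
\end{equation}
Almost every line $\ell$ crosses both boundaries transversally, at finitely many
points. Then $\ell\cap S$ has $n_{\partial S}/2$ components. Let $\theta$ be the
direction of $\ell$.

Each component of $\ell\cap S$ lies in a component counted by $\hat n_{\eps,\X}$. Two
consecutive ones lie in the same counted component only if the gap between them is
contained in $B(S,4\eps)$. Let $x$ be the left endpoint of such a gap, and put
$s=|\langle\eta_x,\theta\rangle|$. The gap contains the open chord that $\ell$ cuts
from $\B(x+\alpha\eta_x,\alpha)$. The midpoint of this chord is at distance at least
$\alpha(1-\sqrt{1-s^2})\ge\alpha s^2/2$ from $S$. Hence $s\le\tau$, and so
$n_{\partial S}-\hat n_{\eps,\X}\le2k_\tau^S$.

Conversely, each counted component contains a component of $\ell\cap S'$. At most
$n_{\partial S}/2$ components of $\ell\cap S'$ meet $S$. Let $x+\eps\eta_x$ be the left
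endpoint of one that does not, and define $s$ as before. This component contains the
chord that $\ell$ cuts from $\B(x-\alpha\eta_x,\alpha+\eps)$. The chord must miss the
concentric ball of radius $\alpha$, so $(\alpha+\eps)\sqrt{1-s^2}>\alpha$. Thus
$s^2\le2\eps/\alpha$, and $\hat n_{\eps,\X}-n_{\partial S}\le2k_\tau^{S'}$. This proves
\eqref{glue}.

Let $f=\hat n_{\eps,\X}-n_{\partial S}$. By \eqref{glue} and Lemma \ref{lem:graze},
\[
\int|f|\,d\lambda\le C\eps,\qquad \int f^2\,d\lambda\le C\eps\log(e/\eps)\le C\eps^{2/3}.
\]
Now \eqref{crude} and Young's inequality give
\[
\E\,Q_N(f)^2\le C\big(\eps^2+N^{-1}\eps^{2/3}\big)\le C\big(\eps^2+N^{-3/2}\big).
\]
For $d\ge3$ we have $N^{-3/2}\le N^{-d/(d-1)}$. Part (a) follows from
Theorem \ref{th:upper} and the triangle inequality. \qed

\subsubsection{Proof of part (b)}

Let $\mathcal E$ be the supremum of the root mean square error over all balls
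$S\in\mathcal R_\alpha$ and all finite $\X\subset S$ with $d_H(\X,S)\le\eps$. A finite
$(\eps/2)$-dense subset of $\B(0,1/2)$ is admissible for both $\B(0,1/2)$ and
$\B(0,(1+\eps)/2)$. The areas of these two balls differ by at least $c\eps$, so
$\mathcal E\ge c\eps$.

Now take $x$ and $r$ as in Theorem \ref{th:linear}, and let $S=\B(x,r-\eps)$. This
ball is in $\mathcal R_\alpha$, because $r-\eps\ge1/5-1/48>1/6$. Let $\X_k\subset S$ be
admissible finite sets with $d_H(\X_k,S)\to0$. Each counted component contains a
component of $\ell\cap\B(x,r)$, so there is at most one. Thus
$\hat n_{\eps,\X_k}(\ell)$ equals $2$ if $\ell$ meets $B(\X_k,\eps)$, and $0$
otherwise. It converges to $n_{\partial\B(x,r)}(\ell)$ unless $\ell$ is tangent to
$\B(x,r)$.

For almost every $(x,r)$, the design almost surely contains no such tangent line.
Fatou's lemma then gives
\[
\rms{Q(n_{\partial\B(x,r)})-|\partial\B(x,r)|_{d-1}}\le\mathcal E+C\eps\le C\mathcal E .
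\]
Squaring, integrating in $(x,r)$ and applying Theorem \ref{th:linear}, we obtain
$\mathcal E\ge cN^{-d/(2d-2)}$. Together with $\mathcal E\ge c\eps$, this proves
part (b). \qed

\end{document}
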